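\documentclass[runningheads,envcountsame,orivec]{llncs}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\A}{\mathcal A}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Sfive}{\mathsf{S5}_n}
\newcommand{\LKH}{\mathcal L_{\mathit{KH}}}
\newcommand{\axKH}{\mathscr{K\!\!H}}
\newcommand{\pub}{\mathit{pub}}
\newcommand{\priv}{\mathit{priv}}

\begin{document}
\title{Completeness for the Logics of Repair and State Recovery
without a Complexity Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Repair and State Recovery without a Complexity Measure}
\institute{}
\maketitle

\begin{abstract}
Van Ditmarsch, Fruzsa, Kuznets, and Schmid axiomatized three dynamic logics of
knowledge and hope for byzantine agents: with public updates, with private
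updates, and with factual change. We give one short proof that all three
systems, with their axioms and rules unchanged, are sound and complete. Updates
are eliminated by a single structural induction with three cases. It needs no
complexity measure, no translation to be proved terminating, and no rule for
replacing equivalents under an update. Completeness of the static logic of hope
is not assumed: the only result we import is the completeness of multi-agent
$\mathsf{S5}$.
\end{abstract}

\section{Introduction and Overview}

\paragraph*{State of the art.}
An agent in a byzantine system can be faulty without being aware of it. The
\emph{hope} modality was introduced in~\cite{KPSF19} to reason about such
agents. The formula $H_i\phi$ says that, if agent~$i$ is correct, then $i$ knows
that its own correctness implies~$\phi$. Correctness was first represented by
designated atoms~\cite{KPSF19,Fruzsa23}, and later by the formula
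$\neg H_i\bot$~\cite{NewHope}. Van Ditmarsch, Fruzsa, Kuznets, and
Schmid~\cite{Repair} added dynamic modalities that change which agents are
correct, publicly or privately, and possibly together with a change of facts.
Their main result is that the three resulting axiom systems are sound and
complete.

These systems consist of static axioms and reduction axioms in the tradition
of~\cite{Plaza89,BMS98}. The heart of a completeness proof for such a system is
to show that every formula is provably equivalent to one without updates. There
are two customary ways to do this; see~\cite{WangCao13} for a study of the
principles that they require.

The first works from the inside out. One eliminates an update that stands in
front of a static formula, and then handles nested updates by replacing the
formula under an update with a static equivalent. Two structural inductions
suffice, as in the semantic reduction of Li~\cite{Li20} and the axiomatic
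reductions of Baltag and Smets~\cite{BS25,BS26}. But replacement under an update
is not a rule of the systems of~\cite{Repair}. Even necessitation for updates is
obtained there only as a consequence of completeness.

The second works from the outside in, merging nested updates by a composition
axiom. Merging can lengthen a formula, so the induction runs on a specially
designed complexity measure~\cite[Ch.~7]{DEL}. This is the method
of~\cite{Repair}. For public updates, that paper defines a measure, verifies six
inequalities, defines a translation, and shows that the translation terminates
and preserves provable equivalence. It then appeals to the static completeness
theorem of~\cite{NewHope}. The argument is adapted in outline to the other two
systems, each time with a modified measure.

\paragraph*{Our contribution.}
We prove the same theorem, for all three systems at once, with neither a measure
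nor a replacement rule. The idea is visible in the composition axiom for public
updates:
\[
[\vec\phi]\,[\chi_1,\dots,\chi_n]\psi \;\eq\;
\bigl[[\vec\phi]\chi_1,\dots,[\vec\phi]\chi_n\bigr]\psi .
\]
The right side contains $n$ copies of $\vec\phi$. However, it is obtained by
putting updates in front of $\chi_1,\dots,\chi_n$ and $\psi$, which are the
immediate constituents of $[\chi_1,\dots,\chi_n]\psi$. We therefore use
induction on the formula \emph{behind} the first update, and quantify over that
update. Call a formula \emph{reducible} if it is provably equivalent to one
built from atoms and the formulas $\neg H_i\bot$ by boolean connectives and
knowledge. The induction hypothesis is:
\begin{quote}
the formula is reducible, and it stays reducible when prefixed with any update
made of reducible formulas.
\end{quote}
Applied to the $\chi_j$, it shows that the merged update is made of reducible
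formulas. Applied to $\psi$, it then eliminates the merged update, whatever its
size. As the formulas $\neg H_i\bot$ can be treated like atoms, completeness
follows directly from that of $\Sfive$.

The ingredients have precedents. Strengthening an induction hypothesis by
quantifying over all well-behaved arguments is the pattern of Tait's
computability method~\cite{Tait67}. Reducible formulas and events occur under
that name in~\cite{BS25,BS26}, the closest arguments known to us. A calculus for
public announcements without primitive necessitation for announcements is also
treated in~\cite{HOL26}. Reading hope as knowledge relative to a correctness
atom is its original definition~\cite{KPSF19}; see also~\cite{Kuznets24}. What
we add is the use of the above hypothesis to handle the composition axiom, and
the resulting proof of the theorem of~\cite{Repair}.

\paragraph*{Paper organization.}
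Section~\ref{sec:static} fixes the static logic. Section~\ref{sec:updates}
presents the three dynamic systems in a common notation and proves them sound
and complete; the induction is Lemma~\ref{lem:main}.
Section~\ref{sec:conclusions} concludes.

\section{The Static Logic of Hope and Knowledge}
\label{sec:static}

Fix a finite set $\A=\{1,\dots,n\}$ of agents and a non-empty countable set
$\Prop$ of atoms. The definitions in this section and in
Section~\ref{sec:syntax} are those of~\cite{Repair}, up to notation.

\paragraph*{Syntax.}
The static language $\LKH$ is given by
\[
\phi ::= p \mid \neg\phi \mid (\phi\land\phi) \mid K_i\phi \mid H_i\phi
\qquad (p\in\Prop,\ i\in\A).
\]
The other boolean connectives, $\top$, and $\bot$ are the usual abbreviations.
We write $c_i$ for $\neg H_i\bot$, read `agent $i$ is correct'.

\paragraph*{Structures and semantics.}
An \emph{$\Sfive$ model} $(W,\pi,\KK)$ has a non-empty set $W$ of worlds, a
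valuation $\pi$ sending atoms to subsets of $W$, and an equivalence relation
$\KK_i$ on $W$ for each agent. The class $\KK\HH$ consists of the expansions
$M=(W,\pi,\KK,\HH)$ of such models by relations $\HH_i$ on $W$ such that
\begin{enumerate}
\item[(i)] $\HH_i\subseteq\KK_i$;
\item[(ii)] if $w\HH_i v$, then $\HH_i(v)\ne\varnothing$;
\item[(iii)] if $w\KK_i v$ and both $\HH_i(w)$ and $\HH_i(v)$ are non-empty,
then $w\HH_i v$.
\end{enumerate}
Here $\HH_i(w)=\{v\mid w\HH_i v\}$. Truth is defined as usual, with $K_i$ and
$H_i$ the box modalities of $\KK_i$ and $\HH_i$. We write $\KK\HH\models\phi$ if
$\phi$ is true at every world of every model in $\KK\HH$.

A model in $\KK\HH$ is just an $\Sfive$ model with one set of worlds marked for
each agent.

\begin{lemma}\label{lem:models}
An expansion $(W,\pi,\KK,\HH)$ of an $\Sfive$ model is in $\KK\HH$ if and only
if there are sets $C_i\subseteq W$ with
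\[
\HH_i=\KK_i\cap(C_i\times C_i)\qquad(i\in\A).
\]
In that case, $C_i$ is the set of worlds at which $c_i$ is true.
\end{lemma}
\begin{proof}
Given (i)--(iii), put $C_i=\{w\mid\HH_i(w)\ne\varnothing\}$. Then (i) and (ii)
give the inclusion $\subseteq$, and (iii) gives $\supseteq$. Conversely, if the
equation holds, then by reflexivity of $\KK_i$ we have
$\HH_i(w)\ne\varnothing$ exactly when $w\in C_i$. This yields (i)--(iii) and the
last claim.\qed
\end{proof}

\paragraph*{Axiomatization.}
The system $\Sfive$ has all instances of propositional tautologies, the axioms
\begin{gather*}
K_i(\phi\imp\psi)\land K_i\phi\imp K_i\psi,\qquad K_i\phi\imp\phi,\\
K_i\phi\imp K_iK_i\phi,\qquad \neg K_i\phi\imp K_i\neg K_i\phi,
\end{gather*}
and the rules of modus ponens and necessitation for each $K_i$. The system
$\axKH$ adds
\[
(H^\dagger)\quad H_ic_i
\qquad\qquad
(\mathit{KH})\quad H_i\phi\eq\bigl(c_i\imp K_i(c_i\imp\phi)\bigr).
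\]
We use one textbook result.

\begin{theorem}[{\cite[Thm.~3.1.5]{FHMV}}]\label{thm:s5}
Over any non-empty countable set of atoms, a formula built with $\neg$, $\land$,
and $K_1,\dots,K_n$ is derivable in $\Sfive$ if and only if it is true at every
world of every $\Sfive$ model.
\end{theorem}

\section{Public and Private Hope Updates and Factual Change}
\label{sec:updates}

\subsection{Syntax and Semantics}
\label{sec:syntax}

\begin{definition}[Updates and languages]
An \emph{update} $U=(E,\vartheta,\sigma,\KK^U)$ consists of a finite non-empty
set $E$ of actions, an equivalence relation $\KK^U_i$ on $E$ for each agent, and
formulas $\vartheta_i(e)$ and $\sigma(e)(p)$ for all $i\in\A$, $e\in E$, and
$p\in\Prop$, where $\sigma(e)(p)=p$ for all but finitely many $p$. We call these
formulas the \emph{parameters} of $U$.

The language $\LKH^f$ is generated by the clauses for $\LKH$ together with the
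clause $[U,e]\phi$, where $e\in E$ and the parameters of $U$ are formulas of the
language. The language $\LKH^\priv$ allows only updates with $\sigma(e)(p)=p$
for all $e$ and $p$. The language $\LKH^\pub$ requires in addition that
$E=\{*\}$, and $[U,*]$ is then written
$[\vartheta_1(*),\dots,\vartheta_n(*)]$.
\end{definition}

Thus $[U,e]\phi$ is built from $\phi$ and the parameters of $U$, all but
finitely many of which are atoms. In a structural induction, the hypothesis is
available for $\phi$ and for all these parameters.

\begin{definition}[Semantics]
For $M=(W,\pi,\KK,\HH)\in\KK\HH$, let
\[
M,w\models[U,e]\phi\quad\text{iff}\quad M\otimes U,(w,e)\models\phi,
\]
where $M\otimes U=(W\times E,\pi^\otimes,\KK^\otimes,\HH^\otimes)$ is given by
\[
\begin{array}{l@{\quad}c@{\quad}l}
(w,e)\in\pi^\otimes(p) & \text{iff} & M,w\models\sigma(e)(p),\\[.3ex]
(w,e)\KK^\otimes_i(v,f) & \text{iff} & w\KK_i v\text{ and }e\KK^U_i f,\\[.3ex]
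(w,e)\HH^\otimes_i(v,f) & \text{iff} & (w,e)\KK^\otimes_i(v,f),\
 M,w\models\vartheta_i(e),\text{ and }M,v\models\vartheta_i(f).
\end{array}
\]
In the public case we identify $(w,*)$ with $w$.
\end{definition}

By Lemma~\ref{lem:models}, $M\otimes U\in\KK\HH$, and $c_i$ is true at $(w,e)$
exactly when $M,w\models\vartheta_i(e)$. Isomorphisms preserve truth in all
three languages. This is the usual induction on formulas, since an isomorphism
$h\colon M\to N$ that preserves the truth of the parameters of $U$ induces the
isomorphism $(w,e)\mapsto(h(w),e)$ from $M\otimes U$ to $N\otimes U$.

\begin{definition}[Composition]\label{def:comp}
For updates $U=(E,\vartheta,\sigma,\KK^U)$ and
$U'=(E',\vartheta',\sigma',\KK^{U'})$, the update $U;U'$ has the set of actions
$E\times E'$, the componentwise relations, and the parameters
\[
\vartheta''_i(e,e')=[U,e]\vartheta'_i(e'),\qquad
\sigma''(e,e')(p)=
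\begin{cases}
[U,e]\sigma'(e')(p) & \text{if }\sigma'(e')(p)\ne p,\\
\sigma(e)(p) & \text{otherwise.}
\end{cases}
\]
In the public case we identify $(*,*)$ with $*$.
\end{definition}

The updates of each of the three languages are closed under composition.

\begin{definition}[Axiom systems]\label{def:axioms}
For $x\in\{\pub,\priv,f\}$, the system $\axKH^x$ has the axioms and rules of
$\axKH$ and the following axioms, all taken over the language $\LKH^x$:
\[
\begin{array}{l@{\qquad}r@{\;\eq\;}l}
(R_p) & [U,e]p & \sigma(e)(p)\\[.5ex]
(R_\neg) & [U,e]\neg\psi & \neg[U,e]\psi\\[.5ex]
(R_\land) & [U,e](\psi\land\xi) & [U,e]\psi\land[U,e]\xi\\[.5ex]
(R_K) & [U,e]K_i\psi & \bigwedge_{e\KK^U_if}K_i[U,f]\psi\\[.8ex]
(R_H) & [U,e]H_i\psi & \Bigl(\vartheta_i(e)\imp\bigwedge_{e\KK^U_if}
        K_i\bigl(\vartheta_i(f)\imp[U,f]\psi\bigr)\Bigr)\\[1ex]
(R_{;}) & [U,e][U',e']\psi & \bigl[(U;U'),(e,e')\bigr]\psi
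\end{array}
\]
\end{definition}

For $x\in\{\pub,\priv\}$, axiom $(R_p)$ reads $[U,e]p\eq p$. For $x=\pub$, the
conjunctions in $(R_K)$ and $(R_H)$ have one conjunct, and $(R_{;})$ is the
axiom displayed in the introduction. So these are exactly the three systems
of~\cite{Repair}.

\subsection{Soundness and Completeness}

From now on, fix $x\in\{\pub,\priv,f\}$. All updates belong to $\LKH^x$, as do
all formulas unless stated otherwise, and $\vdash$ is derivability in $\axKH^x$.

\begin{theorem}[Soundness]\label{thm:sound}
If $\vdash\phi$, then $\KK\HH\models\phi$.
\end{theorem}
\begin{proof}
The axioms and rules of $\Sfive$ are sound because the $\KK_i$ are equivalence
relations. By Lemma~\ref{lem:models}, $\HH_i(w)$ is $\KK_i(w)\cap C_i$ if
$w\in C_i$ and is empty otherwise. This gives $(H^\dagger)$ and $(\mathit{KH})$.

Axioms $(R_p)$, $(R_\neg)$, and $(R_\land)$ restate the truth conditions at the
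world $(w,e)$ of $M\otimes U$. The $\KK^\otimes_i$-successors of $(w,e)$ are the
pairs $(v,f)$ with $w\KK_iv$ and $e\KK^U_if$, which gives $(R_K)$. The world
$(w,e)$ has no $\HH^\otimes_i$-successors unless $M,w\models\vartheta_i(e)$, in
which case they are those of the above pairs that satisfy
$M,v\models\vartheta_i(f)$. This gives $(R_H)$.

For $(R_{;})$, it suffices to show that $((w,e),e')\mapsto(w,(e,e'))$ is an
isomorphism from $(M\otimes U)\otimes U'$ to $M\otimes(U;U')$. Both models have
componentwise knowledge relations. In both, $c_i$ is true at the world in
question iff $M,w\models[U,e]\vartheta'_i(e')$, so the hope relations agree by
Lemma~\ref{lem:models}. In both, $p$ is true there iff
$M,w\models[U,e]\sigma'(e')(p)$. For the second model this is the definition of
$\sigma''$, combined with the validity of $(R_p)$ when $\sigma'(e')(p)=p$.\qed
\end{proof}

\begin{definition}[Reducibility]
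A formula is \emph{basic} if it is built from atoms and $c_1,\dots,c_n$ by
$\neg$, $\land$, and the $K_i$. A formula is \emph{reducible} if it is provably
equivalent to a basic formula. An update is \emph{reducible} if all its
parameters are.
\end{definition}

Clearly, a formula provably equivalent to a reducible one is reducible.
Moreover,
\begin{equation}\label{eq:closure}
\text{reducible formulas are closed under boolean connectives, $K_i$, and $H_i$.}
\end{equation}
Indeed, boolean connectives and $K_i$ respect provable equivalence, by
propositional logic and by necessitation and distribution for $K_i$. The claim
for $H_i$ then follows from $(\mathit{KH})$, because $c_i$ is basic.

\begin{lemma}[Equiexpressivity]\label{lem:main}
For every formula $\phi$:
\begin{enumerate}
\item[\textup{(a)}] $\phi$ is reducible;
\item[\textup{(b)}] $[U,e]\phi$ is reducible for every reducible update $U$ and
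every action $e$ of $U$.
\end{enumerate}
In particular, every formula of $\LKH^x$ is provably, and hence semantically,
equivalent to a formula of $\LKH$.
\end{lemma}
\begin{proof}
We prove (a) and (b) together by induction on the structure of $\phi$. Let $U$
be any reducible update and $e$ an action of $U$.
\begin{itemize}
\item \emph{$\phi$ is an atom.} Then $\phi$ is basic, and by $(R_p)$ the formula
$[U,e]\phi$ is provably equivalent to a parameter of $U$.

\item \emph{$\phi$ is $\neg\psi$, $\psi\land\xi$, $K_i\psi$, or $H_i\psi$.}
Part~(a) follows from the induction hypothesis and~\eqref{eq:closure}. The right
side of the reduction axiom for $[U,e]\phi$ is built by boolean connectives and
$K_i$ from parameters of $U$ and formulas $[U,f]\psi$ and $[U,f]\xi$. All of
these are reducible, so (b) follows from~\eqref{eq:closure}.

\item \emph{$\phi$ is $[U',e']\psi$.} By (a) for its parameters, $U'$ is
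reducible. Hence (b) for $\psi$, applied to $U'$, gives (a) for $\phi$.

By Definition~\ref{def:comp}, a parameter of $U;U'$ is either a parameter of $U$
or a formula $[U,f]\chi$ with $\chi$ a parameter of $U'$. The latter is
reducible by (b) for $\chi$, so $U;U'$ is reducible. Hence (b) for $\psi$,
applied to $U;U'$, shows that $[(U;U'),(e,e')]\psi$ is reducible. By $(R_{;})$,
so is $[U,e]\phi$.\qed
\end{itemize}
\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm:main}
For each $x\in\{\pub,\priv,f\}$ and all $\phi\in\LKH^x$,
\[
\axKH^x\vdash\phi\qquad\Longleftrightarrow\qquad\KK\HH\models\phi.
\]
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. For the other, take fresh atoms
$q_1,\dots,q_n$. For a formula $\beta$ built from $\Prop\cup\{q_1,\dots,q_n\}$
by $\neg$, $\land$, and the $K_i$, let $\beta^*$ be the result of substituting
$c_i$ for each $q_i$. The basic formulas are exactly the formulas $\beta^*$.

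Suppose that $\KK\HH\models\phi$. By Lemma~\ref{lem:main} we have
$\vdash\phi\eq\beta^*$ for some $\beta$, and so $\KK\HH\models\beta^*$ by
soundness. Let $N=(W,\pi,\KK)$ be any $\Sfive$ model over the enlarged set of
atoms. Lemma~\ref{lem:models}, with $C_i=\pi(q_i)$, turns $N$ into a model
$M\in\KK\HH$ in which $c_i$ is true exactly where $q_i$ is true in $N$. As
$\beta^*$ is true throughout $M$, the formula $\beta$ is true throughout $N$. By
Theorem~\ref{thm:s5}, $\beta$ has a derivation in $\Sfive$. Applying ${}^*$ to
each line gives a derivation of $\beta^*$ in $\axKH^x$. Therefore
$\vdash\phi$.\qed
\end{proof}

The admissibility of necessitation follows as in~\cite{Repair}.

\begin{corollary}[Necessitation for updates]
If $\vdash\phi$, then $\vdash[U,e]\phi$.
\end{corollary}
\begin{proof}
If $\phi$ is valid, then so is $[U,e]\phi$, because $M\otimes U\in\KK\HH$
whenever $M\in\KK\HH$. Apply Theorem~\ref{thm:main}.\qed
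\end{proof}

\section{Conclusions and Further Research}
\label{sec:conclusions}

Completeness of the three logics of repair and state recovery follows from one
structural induction and the completeness of $\Sfive$. The induction depends
only on the shape of the reduction axioms and on the fact that the parameters of
$U;U'$ are parameters of $U$ or parameters of $U'$ prefixed with $U$. It would
equally allow boolean combinations of such formulas, as in the composition
$\alpha\land[\alpha]\beta$ of two public announcements. It does require a
reduction axiom for every static connective, so extensions by common knowledge
or common hope are not covered and would need a separate argument.

\begin{thebibliography}{99}

\bibitem{BMS98}
A.~Baltag, L.~S. Moss, and S.~Solecki.
The logic of public announcements, common knowledge, and private suspicions.
In \emph{Proceedings of TARK 1998}, pages 43--56, 1998.

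\bibitem{BS25}
A.~Baltag and S.~Smets.
Group knowledge of hypothetical values.
arXiv:2511.22379, 2025.

\bibitem{BS26}
A.~Baltag and S.~Smets.
The logic of data access and data exchanges.
arXiv:2606.31858, 2026.

\bibitem{NewHope}
H.~van Ditmarsch, K.~Fruzsa, and R.~Kuznets.
A new hope.
In \emph{Advances in Modal Logic}, volume~14, pages 349--369.
College Publications, 2022.

\bibitem{Repair}
H.~van Ditmarsch, K.~Fruzsa, R.~Kuznets, and U.~Schmid.
A logic for repair and state recovery in byzantine fault-tolerant multi-agent
systems.
In \emph{Proceedings of IJCAR 2024}, LNCS. Springer, 2024. arXiv:2401.06451.

\bibitem{DEL}
H.~van Ditmarsch, W.~van der Hoek, and B.~Kooi.
\emph{Dynamic Epistemic Logic}, volume 337 of Synthese Library. Springer, 2007.

\bibitem{FHMV}
R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi.
\emph{Reasoning About Knowledge}. MIT Press, 1995.

\bibitem{Fruzsa23}
K.~Fruzsa.
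Hope for epistemic reasoning with faulty agents!
In \emph{Selected Reflections in Language, Logic, and Information},
LNCS 14354, pages 93--108. Springer, 2023.

\bibitem{Kuznets24}
R.~Kuznets.
Communication modalities.
arXiv:2405.02606, 2024.

\bibitem{KPSF19}
R.~Kuznets, L.~Prosperi, U.~Schmid, and K.~Fruzsa.
Epistemic reasoning with byzantine-faulty agents.
In \emph{Proceedings of FroCoS 2019}, LNCS 11715, pages 259--276.
Springer, 2019.

\bibitem{Li20}
J.~Li.
Formalization of PAL$\cdot$S5 in proof assistant.
arXiv:2012.09388, 2020.

\bibitem{Plaza89}
J.~A. Plaza.
Logics of public communications.
In \emph{Proceedings of the 4th ISMIS}, pages 201--216, 1989.

\bibitem{HOL26}
\emph{Sound and complete calculi for deep and shallow embeddings of modal logics
in HOL}.
arXiv:2612.08781, 2026.

\bibitem{Tait67}
W.~W. Tait.
Intensional interpretations of functionals of finite type~I.
\emph{Journal of Symbolic Logic}, 32(2):198--212, 1967.

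\bibitem{WangCao13}
Y.~Wang and Q.~Cao.
On axiomatizations of public announcement logic.
\emph{Synthese}, 190(S1):103--134, 2013.

\end{thebibliography}
\end{document}
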